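# Tight Generalization Bounds for Learned Low-Rank Approximation by Reduction to Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In learned low-rank approximation, an $m\times n$ sketching matrix with $s$ trainable entries per column is fitted to past inputs and then used to compute rank-$k$ approximations of new ones. The known bounds on the fat-shattering dimension of this problem are $\Omega(ns)$ and $\tilde O(nsk)$. We close this gap by reduction to Multiple-Instance Learning (MIL). For dense, typical random, and learned sparsity patterns, the fat-shattering dimension is $\Theta(ns\log 2m)$ at all scales down to $2^{-\mathrm{poly}(m)}$. Uniform convergence to accuracy $\varepsilon$ takes $\Theta(ns\log(2m)/\varepsilon^2)$ training matrices. Thus the target rank has no effect on either order, while a logarithm of the sketch size is unavoidable. The results also hold for Nyström approximation of kernel matrices.

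## 1 Introduction

This paper determines how many training matrices are needed for the empirical error of every sketch to be close to its true error. Indyk et al. (2019) proposed learning the sketching matrix in the low-rank approximation algorithm of Sarlós (2006) and Clarkson and Woodruff (2009). Bartlett et al. (2022) gave the first generalization bound for this method, and Sakaue and Oki (2023) improved it. A factor of $\tilde O(k)$ remained between the upper and lower bounds, as Table 1 shows.

| | Upper bound | Lower bound |
|---|---|---|
| Bartlett et al. (2022) | $O(ns(m+k\log\frac dk+\log\frac1\varepsilon))$ | $\Omega(ns)$, at a scale shrinking with $k$ |
| Sakaue and Oki (2023) | $O(ns(\log m+k\log\frac dk+\log\frac1\varepsilon))$ | |
| This paper | $O(ns(\log 2m+\log\log\frac1\varepsilon))$ | $\Omega(ns\log 2m)$, for all $k$ and $\varepsilon<\frac12$ |

*Table 1: The $\varepsilon$-fat-shattering dimension for $n\times d$ inputs. Our lower bound assumes $n,d\ge 2m+2$ and a balanced or learned pattern (Section 5).*

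Our approach comes from Suehiro and Takimoto (2022). They turn each example of a learning problem into a bag of simpler instances with the same loss. The complexity of MIL is only logarithmic in the bag size (Sabato and Tishby, 2012), so they obtain, for example, bounds logarithmic in the number of classes.

We apply this idea twice. First, we turn a matrix into a bag of eigenvalue thresholds. Each instance is scored by a symmetric function of the spectrum, so no eigenvectors have to be selected and $k$ appears only as a coefficient. This gives the upper bound. Second, we construct matrices on which the sketch succeeds exactly when at least one of many groups of its rows passes a test. These groups form a bag of size $m^{\Omega(1)}$, and the logarithm of that size appears in the lower bound.

Our contributions are the following:

- We remove the dependence on $k$ and $d$ from the generalization bound, and reduce $\log(1/\varepsilon)$ to $\log\log(1/\varepsilon)$.
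- We prove a matching lower bound, which holds already for $k=1$.
- We show that learning the positions of the trainable entries costs only a constant factor over a fixed balanced pattern.
- We extend the upper bound to other sketching algorithms, and both bounds to kernel matrices.

Proofs not given in the main text are in the appendices.

## 2 Preliminaries

We write $[u]=\{1,\dots,u\}$ and $x_+=\max\{x,0\}$. The indicator of an event is $I(\cdot)$, and $\log$ has base two. Constants in asymptotic notation are absolute unless stated otherwise.

**Definition 1 (Complexity measures).** Let $\mathcal F=(f_\theta)_\theta$ be a class of real functions on $\mathcal X$. The *pseudo-dimension* $\mathrm{pdim}(\mathcal F)$ is the largest $N$ for which there are $x_1,\dots,x_N\in\mathcal X$ and $y_1,\dots,y_N\in\mathbb R$ such that $(I(f_\theta(x_i)\ge y_i))_{i\in[N]}$ takes all $2^N$ values. The *fat-shattering dimension* $\mathrm{fat}_\varepsilon(\mathcal F)$ also requires each value to be attained with $|f_\theta(x_i)-y_i|\ge\varepsilon$ for all $i$. The *uniform generalization gap* is
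$$\mathrm{Gap}_N(\mathcal F)=\sup_{\mathcal D}\ \mathbb E_{x_1,\dots,x_N\sim\mathcal D}\ \sup_\theta\Big|\frac1N\sum_{i=1}^N f_\theta(x_i)-\mathbb E_{\mathcal D}f_\theta\Big|.$$

We use three known results.

**Sign patterns (Warren, 1968; Goldberg and Jerrum, 1995).** If $\ell\ge p$, then $\ell$ polynomials of degree at most $D$ in $p$ real variables take at most $(8eD\ell/p)^p$ sign vectors in $\{-,0,+\}^\ell$.

**Rational approximation (Newman, 1964).** For $0<\eta\le1/4$, there are polynomials $P,Q$ of degree $O(\log^2(1/\eta))$ such that $Q(x)>0$ and $|P(x)/Q(x)-x_+|\le\eta$ on $[-1,1]$. Newman states this for $|x|=2x_+-x$.

**Covering numbers (Haussler, 1995; Dudley, 1967).** Let $\mathcal N(\eta,\mathcal F)$ be the supremum, over all samples, of the empirical $L_2$ covering number at radius $\eta$. A $[-1,2]$-valued class of pseudo-dimension at most $v$, where $v\ge1$, has $\log\mathcal N(\eta,\mathcal F)=O(v\log(1/\eta))$ for $\eta\le1/4$. For a $[0,1]$-valued class, symmetrization and chaining give
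$$\mathrm{Gap}_N(\mathcal F)=O\Big(N^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(\eta,\mathcal F)}\,d\eta\Big).\tag{1}$$

## 3 Approximate reduction scheme

We use a version of the reduction of Suehiro and Takimoto (2022) that allows an additive error. Since we only study sample size, we impose no condition on running time.

**Definition 2 ($\eta$-reduction).** A class $\mathcal F=(f_\theta)_\theta$ on $\mathcal X$ is *$\eta$-reducible* to a class $\mathcal F'=(f'_\theta)_\theta$ on $\mathcal X'$, with the same index set, if some map $\alpha:\mathcal X\to\mathcal X'$ satisfies
$$|f_\theta(x)-f'_\theta(\alpha(x))|\le\eta\qquad\text{for all }x,\theta.$$

We say that $\mathcal F$ *$\eta$-interpolates* $x_1,\dots,x_N$ if every vector in $\{0,1\}^N$ is within $\eta$, in each coordinate, of some $(f_\theta(x_i))_{i\in[N]}$. This implies $\mathrm{fat}_{1/2-\eta}(\mathcal F)\ge N$.

**Proposition 1.** Suppose that $\mathcal F$ is $\eta$-reducible to $\mathcal F'$, where $\eta>0$.

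1. We have $\mathrm{fat}_{2\eta}(\mathcal F)\le\mathrm{pdim}(\mathcal F')$ and $\mathcal N(2\eta,\mathcal F)\le\mathcal N(\eta,\mathcal F'\circ\alpha)$.
2. If $\mathcal F'$ is $\{0,1\}$-valued and shatters $\alpha(x_1),\dots,\alpha(x_N)$, then $\mathcal F$ $\eta$-interpolates $x_1,\dots,x_N$.

*Proof.* A value at distance at least $2\eta$ from a threshold stays on the same side after a change of at most $\eta$. This proves the first inequality. The second follows from the triangle inequality, and part 2 follows from the definitions. ∎

**Corollary 2.** Let $\mathcal F$ be $[0,1]$-valued.

1. Let $v\ge1$. Suppose that for every $\eta\in(0,1/4]$, $\mathcal F$ is $\eta$-reducible to a class of pseudo-dimension at most $v\log\log(1/\eta)$. Then $\mathrm{Gap}_N(\mathcal F)=O(\sqrt{v/N})$.
2. If $\mathcal F$ $\frac14$-interpolates $N_0\ge2$ points, then $\mathrm{Gap}_N(\mathcal F)\ge\frac1{13}\min\{1,\sqrt{N_0/N}\}$ for all $N\ge2$.

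The proof is in Appendix A.

## 4 MIL-reduction framework

### 4.1 Problem formulation

A *bag* is a set of instances. Given instance hypotheses $g_\theta$, the MIL class consists of the functions
$$h_\theta(B)=\max_{z\in B}g_\theta(z).$$
We need one MIL class for the upper bound and another for the lower bound.

### 4.2 Complexity bound for one-parameter bags

Consider bags $B_x=\{(x,t):t\in[0,1]\}$, with $g_\theta(x,t)$ continuous in $t$. These bags are infinite, so algebraic degree takes the place of bag size.

**Definition 3 (Algebraic MIL class).** Such a class is *$(p,\Gamma,J)$-algebraic* if $\theta$ ranges over $\Gamma$ copies of $\mathbb R^p$ and the following holds on each copy. For every $x$ and every $y\in\mathbb R$, there are at most $J$ polynomials $\varphi(\theta)$ and at most $J$ polynomials $H(\theta,t)$, all of total degree at most $J$. The signs of the polynomials $\varphi$ at $\theta$ select one $H$, and this $H$ satisfies
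$$\operatorname{sign}H(\theta,t)=\operatorname{sign}(g_\theta(x,t)-y)\qquad\text{for all }t\in[0,1].$$

**Theorem 3.** A $(p,\Gamma,J)$-algebraic MIL class has pseudo-dimension $O(p\log 2J+\log\Gamma)$.

The proof is in Appendix B.

### 4.3 A shattered family of bags

Let $\mu=2^r$ with $r\ge1$. A hypothesis is a vector $a\in\{0,\dots,\mu-1\}^{4\mu}$, divided into consecutive groups $a^{(1)},\dots,a^{(\mu)}$ of four coordinates. Each $b\in\{0,\dots,\mu-1\}^4$ defines a bag $\{(b,j):j\in[\mu]\}$, with prediction
$$h_a(b)=\max_{j\in[\mu]}I\big(a^{(j)}\le b\text{ coordinatewise}\big).\tag{2}$$

**Proposition 4.** The class (2) shatters $r\mu/2$ bags.

This is a form of the rectangle construction of Pach and Tardos (2013) and Kupavskii et al. (2016). Appendix C gives a proof for completeness.

## 5 Reductions for low-rank approximation

**Problem setting:** Let $k,s\in[m]$. An input is a matrix $A\in\mathbb R^{n\times d}$ with $\|A\|_F=1$. Write $\Pi_Z$ for the orthogonal projector onto the row space of $Z$, and $[X]_k$ for a rank-$k$ truncated singular value decomposition of $X$.

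Given a sketch $S\in\mathbb R^{m\times n}$, the algorithm forms $Z=SA$ and returns $[A\Pi_Z]_k$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the $m$ largest squared singular values of $A\Pi_Z$, padded with zeros if necessary. They lie in $[0,1]$. By Pythagoras' theorem, the loss is
$$L_S(A)=\|A-[A\Pi_Z]_k\|_F^2=1-\sum_{i=1}^k\lambda_i.\tag{3}$$

A *pattern* is a set $E\subseteq[m]\times[n]$ with $s$ positions in each column. Let $\mathcal L_E$ be the class of losses $L_S$ for which $S$ vanishes outside $E$. Let $\mathcal L_{\rm all}=\bigcup_E\mathcal L_E$, which corresponds to learning the pattern as well.

The *spread* of $E$ is
$$\kappa(E)=\frac{ns}{\text{largest number of positions in one row}}\in[1,m].$$
We call $E$ *balanced* if $\kappa(E)\ge m/(6\log 2m)$. In that case $\log 2\kappa(E)=\Theta(\log 2m)$.

The dense pattern is balanced. For $n\ge2m$, a pattern with independent uniformly random columns is balanced with probability at least $1-m(2m)^{-12}$. Indeed, each row count $X$ is binomial with mean $ns/m\ge2$, and $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EX$.

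### 5.1 Upper bound

We prove the bound for a wider class of algorithms. In a *polynomial sketching family* with parameters $(p,\Gamma,\Delta)$, the index $\theta$ ranges over $\Gamma$ copies of $\mathbb R^p$. The matrix $Z$ in (3) is replaced by $Z(\theta,A)\in\mathbb R^{m\times d}$. For each $A$ and each copy, its entries are polynomials in $\theta$ of degree at most $\Delta$, where $\Delta\ge1$.

The individual $\lambda_i$ are complicated functions of $Z$, but their symmetric functions are simple. Let $\sigma_j(\lambda)$ denote the $j$-th elementary symmetric polynomial of $\lambda_1,\dots,\lambda_m$.

**Lemma 1.** Fix $A$. There are polynomials $\varphi_{r,j}(Z)$, for $0\le r,j\le m$, of degree at most $2m$ with the following properties. The rank of $Z$ is the largest $r$ with $\varphi_{r,0}(Z)>0$. For this $r$,
$$\sigma_j(\lambda)=\varphi_{r,j}(Z)/\varphi_{r,0}(Z)\qquad\text{for all }j\in[m].$$

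The proof is in Appendix D.

**Theorem 5.** For every $\eta\in(0,1/4]$, the loss class of a polynomial sketching family is $\eta$-reducible to a $(p,\Gamma,J)$-algebraic MIL class with $J=O(m\Delta\log^2(m/\eta))$.

*Proof.* For every $t$,
$$\sum_{i=1}^k\lambda_i\le kt+\sum_{i=1}^m(\lambda_i-t)_+,$$
with equality at $t=\lambda_k$. Hence the loss equals
$$\max_{t\in[0,1]}\Big(1-kt-\sum_{i=1}^m(\lambda_i-t)_+\Big).\tag{4}$$

Take Newman's polynomials $P,Q$ for accuracy $\eta/m$. Their degrees are at most some positive integer $D=O(\log^2(m/\eta))$. Define
$$\alpha(A)=\{(A,t):t\in[0,1]\},\qquad g_\theta(A,t)=1-kt-\sum_{i=1}^m\frac{P(\lambda_i-t)}{Q(\lambda_i-t)}.$$
Since $\lambda_i-t\in[-1,1]$, the value $h_\theta(\alpha(A))$ is within $\eta$ of (4).

It remains to check Definition 3. Fix $A$, a threshold $y$, and a copy of $\mathbb R^p$. Since $Q>0$ on $[-1,1]$, the difference $g_\theta(A,t)-y$ has the sign of
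$$\Phi(\lambda,t)=(1-kt-y)\prod_{i=1}^mQ(\lambda_i-t)-\sum_{i=1}^mP(\lambda_i-t)\prod_{j\ne i}Q(\lambda_j-t).$$
This polynomial is symmetric in $\lambda$. It has degree at most $D$ in each $\lambda_i$ and at most $mD+1$ in $t$.

By the fundamental theorem of symmetric polynomials, $\Phi$ is a polynomial in $t,\sigma_1,\dots,\sigma_m$. Its total degree in the $\sigma_j$ is at most $D$. To see this, recall that the usual elimination cancels a leading monomial $\lambda_1^{c_1}\cdots\lambda_m^{c_m}$ with $\sigma_1^{c_1-c_2}\cdots\sigma_m^{c_m}$, which has total degree $c_1\le D$.

For each $r\in\{0,\dots,m\}$, substitute $\sigma_j=\varphi_{r,j}/\varphi_{r,0}$, multiply by $\varphi_{r,0}^D$, and put $Z=Z(\theta,A)$. The result is a polynomial $H_r(\theta,t)$ of total degree at most $2mD\Delta+mD+1$. By Lemma 1, the signs of $\varphi_{0,0},\dots,\varphi_{m,0}$ determine the rank $r$, and for this $r$ the polynomial $H_r$ has the sign of $\Phi$. Thus $J=4mD\Delta$ suffices. ∎

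**Corollary 6.** Let $\mathcal L$ be the loss class of a polynomial sketching family, and put $v=p\log(2m\Delta)+\log\Gamma$. For $0<\varepsilon\le1/4$,
$$\mathrm{fat}_\varepsilon(\mathcal L)=O\big(v+p\log\log(1/\varepsilon)\big),\qquad \mathrm{Gap}_N(\mathcal L)=O\big(\sqrt{v/N}\big).$$
For $\mathcal L_{\rm all}$, we have $p=ns$ and $v=O(ns\log2m)$.

*Proof.* By Theorems 3 and 5, the reduced class has pseudo-dimension $O(v+p\log\log(1/\eta))$. Apply Proposition 1 with $\eta=\varepsilon/2$, and Corollary 2. For $\mathcal L_{\rm all}$, take $\Delta=1$ and $\Gamma=\binom ms^n\le m^{ns}$. ∎

### 5.2 Lower bound

Assume $n,d\ge2m+2$ and fix any pattern $E$. View $E$ as a bipartite graph between rows and columns, and choose a maximal matching. Let $R$ be the set of matched rows, and let $c(i)$ be the column matched to $i\in R$. Reserve one unmatched column $c_0$, and let $C$ be the set of all other unmatched columns.

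By maximality, every position of $E$ in a column of $C$ lies in a row of $R$. Therefore $E'=E\cap(R\times C)$ satisfies
$$|E'|\ge s(n-m-1)\ge ns/2.$$

For $W\in\mathbb R^{R\times C}$ supported on $E'$, define a sketch $S(W)$. It equals $W$ on $R\times C$, equals $1$ at each $(i,c(i))$, and is zero elsewhere. It is supported on $E$.

The next lemma lets an input matrix test chosen combinations of the rows and columns of $W$. We write $\mathbf 1$ for the all-ones vector.

**Lemma 2.** Let $0<\eta\le1/4$, and let $\mathcal W$ be a finite set of such matrices $W$. Let $Y\in\mathbb R^{\mu\times R}$ have full row rank $\mu\ge1$, and let $X\in\mathbb R^{C\times\nu}$ with $\nu\le m$. There is an input $A$ such that, for every $W\in\mathcal W$ and $G=YWX$:

1. If some row of $G$ has Euclidean norm at most $\eta$, then $L_{S(W)}(A)\le\eta$.
2. If $Gz=\mathbf 1$ for some $z$ with $\|z\|_2\le\eta$, then $L_{S(W)}(A)\ge1-\eta$.

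The proof is in Appendix E.

**Theorem 7.** For every $\eta\in(0,1/4]$ and every $k\in[m]$, the class $\mathcal L_E$ $\eta$-interpolates at least
$$\max\Big\{\frac{ns}2,\ \frac{ns\log2\kappa(E)}{704}\Big\}$$
input matrices.

*Proof.* First let the entries of $W$ on $E'$ range over $\{0,1/\eta\}$. For each $(i,c)\in E'$, apply Lemma 2 with $Y=e_i^\top$ and $X=e_c$, so that $G=W_{ic}$. The resulting $|E'|\ge ns/2$ inputs are $\eta$-interpolated. This proves the theorem when $\kappa=\kappa(E)<256$.

Now assume $\kappa\ge256$. Let $\mu=2^r$ be the largest power of two with $64\mu^2\le\kappa$, and put $\nu=4\mu$. Then $r\ge1$, $\nu\le m$, and
$$\log2\kappa<2r+9\le11r.\tag{5}$$

*Step 1: finding increasing matchings.* The graph $E$ has maximum degree $ns/\kappa$, since $ns/\kappa\ge s$. By König's edge-colouring theorem, any set of at least $ns/4$ positions contains a matching of size at least $\kappa/4\ge\nu^2$. By the Erdős–Szekeres theorem, this matching contains $\nu$ positions whose column indices are monotone in their row indices.

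Remove such monotone matchings from $E'$ until fewer than $ns/4$ positions remain. At least $ns/4$ positions are removed, and at least half of the matchings have the same direction. After reversing the column numbering if necessary, we have at least $ns/(8\nu)$ pairwise edge-disjoint matchings of the form
$$(i_1,c_1),\dots,(i_\nu,c_\nu),\qquad i_1<\dots<i_\nu,\quad c_1<\dots<c_\nu.$$

*Step 2: storing MIL hypotheses.* Give each matching its own hypothesis $a\in\{0,\dots,\mu-1\}^\nu$ from Section 4.3. For a large number $T>1$, set
$$W_{i_l,c_l}=T^{2\mu i_lc_l+a_l}.$$
Entries outside the matchings are zero. Let $\mathcal W$ be the finite set obtained from all choices of the hypotheses. Every $W\in\mathcal W$ satisfies
$$0\le W_{ic}\le T^{2\mu ic+\mu-1}.\tag{6}$$

*Step 3: isolating one matching.* Fix a matching and define
$$u_1=0,\qquad u_{l+1}=u_l+(i_{l+1}-i_l)(c_l+\tfrac12),\qquad f_l(c)=i_lc-u_l.$$
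Then $f_{l+1}(c)-f_l(c)=(i_{l+1}-i_l)(c-c_l-\frac12)$. At $c=c_{l'}$, this difference is at least $\frac12$ for $l<l'$ and at most $-\frac12$ for $l\ge l'$. Hence
$$f_l(c_{l'})\le f_{l'}(c_{l'})-\tfrac12\qquad(l\ne l').\tag{7}$$

Fix a bag $b$, and repeat its four coordinates periodically to obtain $b_1,\dots,b_\nu$. Rescale the rows and columns of the matching by setting
$$\widehat W_{ll'}=T^{-2\mu u_l}\;W_{i_l,c_{l'}}\;T^{-2\mu f_{l'}(c_{l'})-b_{l'}-1/2}.$$
The scaling factors do not depend on $W$. The diagonal entries are $\widehat W_{ll}=T^{a_l-b_l-1/2}$. By (6) and (7), the off-diagonal entries lie in $[0,T^{-1/2}]$, whatever the other matchings store.

*Step 4: the reduction.* Add the rows of $\widehat W$ in consecutive groups of four, obtaining $G\in\mathbb R^{\mu\times\nu}$. Then $G=YWX$ for matrices $Y,X$ that do not depend on $W$. The rows of $Y$ are nonzero and have disjoint supports, so $Y$ has full row rank. Moreover,
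$$G_{jl}\ge\sqrt T\ \text{ if $l$ is in group $j$ and }a_l>b_l,\qquad 0\le G_{jl}\le4/\sqrt T\ \text{ otherwise}.$$

If $h_a(b)=1$, some group $j$ has $a^{(j)}\le b$. Row $j$ of $G$ then has norm at most $4\sqrt{\nu/T}$.

If $h_a(b)=0$, each group $j$ contains an index $l(j)$ with $a_{l(j)}>b_{l(j)}$. The columns $l(1),\dots,l(\mu)$ form a square matrix with diagonal entries at least $\sqrt T$ and other entries in $[0,4/\sqrt T]$. Its smallest singular value is at least $\sqrt T-4\mu/\sqrt T$. For $T>4\mu$, the equation $Gz=\mathbf1$ therefore has a solution with
$$\|z\|_2\le\frac{\sqrt\mu}{\sqrt T-4\mu/\sqrt T}.$$

Choose $T$, depending only on $\mu$ and $\eta$, so that both norm bounds are at most $\eta$. For each matching and each bag $b$, Lemma 2 gives an input $A$ with
$$\big|L_{S(W)}(A)-(1-h_a(b))\big|\le\eta\qquad\text{for all }W\in\mathcal W,$$
where $a$ is the hypothesis that $W$ stores on that matching. On these inputs, the losses $L_{S(W)}$ are thus $\eta$-reducible to independent copies of the class $1-h_a$.

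Each copy shatters $r\mu/2=r\nu/8$ bags by Proposition 4. By Proposition 1, at least
$$\frac{ns}{8\nu}\cdot\frac{r\nu}8=\frac{nsr}{64}$$
inputs are $\eta$-interpolated. Inequality (5) completes the proof. ∎

### 5.3 The tight bounds

**Theorem 8.** Let $n,d\ge2m+2$ and $k,s\in[m]$. Let $\mathcal L$ be $\mathcal L_{\rm all}$, or $\mathcal L_E$ for any balanced pattern $E$. For every $N\ge2$,
$$\mathrm{Gap}_N(\mathcal L)=\Theta\left(\min\left\{1,\sqrt{\frac{ns\log2m}{N}}\right\}\right).$$
For every fixed $c\ge1$, with constants depending only on $c$,
$$\mathrm{fat}_\varepsilon(\mathcal L)=\Theta(ns\log2m)\qquad\text{whenever }\ 2^{-(2m)^c}\le\varepsilon<\tfrac12.$$

*Proof.* The upper bounds follow from Corollary 6, since $\mathrm{fat}_\varepsilon$ is nonincreasing in $\varepsilon$ and $\log\log(1/\varepsilon)\le c\log2m$ in the stated range.

For the lower bounds, note that $\mathcal L_{\rm all}$ contains $\mathcal L_E$ for a balanced $E$. Theorem 7 with $\eta=\min\{\frac14,\frac12-\varepsilon\}$ gives the bound on the dimension. Theorem 7 with $\eta=\frac14$ and Corollary 2 give the bound on the gap. ∎

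### 5.4 Other sketching algorithms

Corollary 6 also gives $\mathrm{Gap}_N=O(\sqrt{v/N})$ in the following cases.

**Subspace iteration:** For $Z=SA(A^\top A)^q$, the entries remain linear in $S$. Hence $v=O(ns\log2m)$ for every number $q$ of iterations.

**Block Krylov iteration:** Stacking $SA(A^\top A)^j$ for $0\le j<q$ replaces $m$ by $mq$. Hence $v=O(ns\log(2mq))$.

**Products of sparse matrices:** Suppose $S$ is a product of $q$ factors with fixed patterns and $p$ trainable entries in total, as in the butterfly sketches of Ailon et al. (2021). Then $\Delta=q$ and $v=p\log(2mq)$.

## 6 Kernelized extension

### 6.1 Settings

An input is now a positive semidefinite matrix $K\in\mathbb R^{n\times n}$ of trace one, such as a normalized kernel matrix. Its Nyström approximation is $K_S=KS^\top(SKS^\top)^+SK$, where the superscript $+$ denotes the pseudo-inverse. The loss is the trace norm of $K-[K_S]_k$.

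### 6.2 Generalization bound

**Corollary 9.** For $n\ge2m+2$, both conclusions of Theorem 8 hold for the Nyström loss.

*Proof.* The map $A\mapsto AA^\top$ takes the $n\times n$ inputs of Section 5 onto the present inputs. If $K=AA^\top$, then $K_S=A\Pi_{SA}A^\top$, so $[K_S]_k\preceq K_S\preceq K$. The trace norm of $K-[K_S]_k$ is therefore its trace, which is $1-\sum_{i\le k}\lambda_i=L_S(A)$. ∎

## 7 Discussion

### 7.1 Related work

**Learned low-rank approximation:** Bartlett et al. (2022) work in the framework of Gupta and Roughgarden (2017). They approximate the loss by an algebraic proxy and count its sign patterns, a strategy we also follow. Their proxy runs power iterations from each of $\binom dk$ coordinate subspaces, which produces the term $k\log(d/k)$. The bag of thresholds in Theorem 5 replaces this enumeration.

Sakaue and Oki (2023) removed the term linear in $m$ by computing pseudo-inverses from characteristic polynomials. Lemma 1 treats rank deficiency in the same spirit. They also bounded the extra cost of learning the pattern by $O(ns\log n)$.

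**MIL:** Sabato and Tishby (2012) proved that logarithmic dependence on bag size is sufficient and, in general, necessary for VC dimension. Suehiro and Takimoto (2022) made MIL a target for loss-preserving reductions from classification and ranking problems. They do not consider sketching or spectral losses.

**Spectral sums:** The identity behind (4) is classical; see Overton and Womersley (1993) and Ogryczak and Tamir (2003).

**Geometric lower bounds:** Csikós et al. (2019) combined the rectangle construction with exponential rescaling to determine the VC dimension of unions of halfspaces. Our encoding of comparisons by powers of $T$ follows that idea. Lemma 2 and the isolation of monotone matchings are what allow a constant fraction of all $ns$ sketch entries to be used at once.

**Learned optimization algorithms:** Sakaue and Oki (2024) and Prasad and Sharma (2026) bound pseudo-dimensions for learned projections and solver parameters in linear programming. Our results do not cover those losses.

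### 7.2 Practical implications

By Corollary 6 and McDiarmid's inequality,
$$N=O\left(\frac{ns\log2m+\log(1/\delta)}{\varepsilon^2}\right)$$
training matrices suffice for all sketches to have generalization gap at most $\varepsilon$, with probability at least $1-\delta$. This holds for any training procedure, including one that moves the trainable entries. A union bound makes it hold for all $k\in[m]$ simultaneously. No eigenvalue gap or bound on the entries of $S$ is needed.

### 7.3 Conclusion and future work

Two reductions to MIL determine the uniform generalization gap of learned low-rank approximation up to a constant factor. They also determine its fat-shattering dimension down to exponentially small scales.

Below those scales, our bounds differ by the term $ns\log\log(1/\varepsilon)$, and we do not determine the exact pseudo-dimension. Also, our lower bound concerns uniform convergence and uses badly conditioned inputs. A particular learning rule, or a well-conditioned input distribution, may need fewer samples.

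## Appendix A: Proof of Corollary 2

For part 1, the reduced class takes values in $[-1,2]$ on $\alpha(\mathcal X)$. Proposition 1 and Haussler's bound give
$$\log\mathcal N(2\eta,\mathcal F)=O\big(v\log(1/\eta)\log\log(1/\eta)\big)\qquad(\eta\le1/4).$$
The integral in (1) is therefore $O(\sqrt v)$.

For part 2, discard points if necessary so that $2\le N_0\le N$. Let $\mathcal D$ be uniform on these points, and let $\widehat{\mathcal D}$ be the empirical distribution. Choose a function that is at least $3/4$ where $\widehat{\mathcal D}>\mathcal D$ and at most $1/4$ at the other points. Its empirical mean exceeds its true mean by at least half the total variation distance $\mathrm{TV}(\widehat{\mathcal D},\mathcal D)$.

Let $\xi$ be a centered binomial variable with parameters $N$ and $1/N_0$. Its variance $V$ satisfies $V\ge N/(2N_0)\ge1/2$, so $\mathbb E\xi^4\le3V^2+V\le5V^2$. Hölder's inequality gives
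$$\mathbb E|\xi|\ge V^{3/2}/(\mathbb E\xi^4)^{1/2}\ge\sqrt{V/5}.$$
Thus
$$\mathbb E\,\mathrm{TV}(\widehat{\mathcal D},\mathcal D)=\frac{N_0}{2N}\mathbb E|\xi|\ge\sqrt{\frac{N_0}{40N}}.$$
The claim follows because $2\sqrt{40}<13$. ∎

## Appendix B: Proof of Theorem 3

We first prove a claim about one variable. There are at most $(D+1)^2$ polynomials in $a_0,\dots,a_D$, each of degree at most $2D^2$, whose signs determine whether $q(\tau)=\sum_{j=0}^Da_j\tau^j$ is nonnegative for some real $\tau$.

Include $a_0,\dots,a_D$ in the list. If $a_0\ge0$, the answer is yes. Otherwise, the answer is yes exactly when $q$ has a real root. The listed signs determine the actual degree $j$, and we may assume $j\ge1$.

Let $\pi_l$ be the sum of the $l$-th powers of the complex roots of $q$, counted with multiplicity. Hermite's theorem states that the number of distinct real roots equals the signature of the matrix $(\pi_{l+l'})_{0\le l,l'<j}$ (Basu et al., 2006, Chapter 4). Multiplying this matrix by $a_j^{2j}>0$ preserves its signature. By Newton's identities, the entries then become polynomials of degree at most $2j$ in the coefficients of $q$.

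The matrix is real and symmetric, so its characteristic polynomial has only real roots. Descartes' rule of signs then determines the signature from the signs of the $j$ non-leading coefficients. These have degree at most $2j^2$. Including them for every $j\in[D]$ proves the claim.

Now fix a copy of $\mathbb R^p$, a bag $B_x$, and a threshold $y$. The map $\tau\mapsto4\tau^2/(1+\tau^2)^2$ takes $\mathbb R$ onto $[0,1]$. Hence $h_\theta(B_x)\ge y$ exactly when, for the selected $H$,
$$(1+\tau^2)^{2J}\,H\Big(\theta,\frac{4\tau^2}{(1+\tau^2)^2}\Big)\ge0\quad\text{for some real }\tau.$$
The left side is a polynomial of degree at most $4J$ in $\tau$. Its coefficients have degree at most $J$ in $\theta$. By the claim, the truth of $h_\theta(B_x)\ge y$ is determined by the signs of at most $J+J(4J+1)^2\le26J^3$ polynomials in $\theta$, each of degree at most $32J^3$.

If $N\ge p$ bags are shattered, Warren's bound gives
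$$2^N\le\Gamma\,(C_0J^6N/p)^p$$
for an absolute constant $C_0$. Taking logarithms and using $\log x\le2x/3$, we obtain $N\le3\log\Gamma+3p\log(C_0J^6)$. ∎

## Appendix C: Proof of Proposition 4

Consider the $r\mu/2$ pairs $(l,u)$ with $l\in[r]$, $u\in\{0,1\}^r$ and $u_l=0$. Say that $(x,y)\in\{0,1\}^r\times\{0,1\}^r$ *hits* $(l,u)$ if
$$(x_1,\dots,x_l)=(u_1,\dots,u_l)\quad\text{and}\quad(y_l,\dots,y_r)=(u_l,\dots,u_r).$$
Read $x$ as a binary integer with most significant bit $x_1$, and $y$ as one with most significant bit $y_r$. The condition then describes a rectangle $[x^-,x^+]\times[y^-,y^+]$. Equivalently,
$$(x,\ \mu-1-x,\ y,\ \mu-1-y)\le(x^+,\ \mu-1-x^-,\ y^+,\ \mu-1-y^-).$$
Use the right side as the bag $b$ for $(l,u)$, and vectors of the form on the left as the groups $a^{(j)}$. It suffices to find, for every set $U$ of pairs, $\mu$ points $(x,y)$ that together hit exactly $U$.

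For each $l$, define a permutation $\rho_l$ of $\{0,1\}^r$ as follows. For $u_l=0$, it fixes $u$ and $u\oplus e_l$ if $(l,u)\in U$, and swaps them otherwise. For each of the $\mu$ strings $y$, put $z^0=y$, $z^l=\rho_l(z^{l-1})$, and $x=z^r$.

Since $\rho_l$ changes only bit $l$, we have $z^l=(x_1,\dots,x_l,y_{l+1},\dots,y_r)$. Thus $(x,y)$ hits $(l,u)$ exactly when $z^{l-1}=z^l=u$. The map $y\mapsto z^{l-1}$ is a bijection. So some point hits $(l,u)$ exactly when $\rho_l$ fixes $u$, that is, when $(l,u)\in U$. ∎

## Appendix D: Proof of Lemma 1

Let $\varphi_{r,j}(Z)$ be the coefficient of $u^j$ in the sum of all principal $r\times r$ minors of
$$Z(I_d+uA^\top A)Z^\top,$$
where the sum is $1$ for $r=0$. This coefficient has degree at most $2r$ in $Z$. The coefficient $\varphi_{r,0}$ is the $r$-th elementary symmetric polynomial of the eigenvalues of $ZZ^\top$. It is positive for $r\le\operatorname{rank}Z$ and zero otherwise.

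Let $r=\operatorname{rank}Z$. The case $r=0$ is immediate. Otherwise write $Z=UV^\top$, where $U\in\mathbb R^{m\times r}$ has full column rank and $V\in\mathbb R^{d\times r}$ has orthonormal columns. Then $\Pi_Z=VV^\top$, and $M=V^\top A^\top AV$ has eigenvalues $\lambda_1,\dots,\lambda_r$. The remaining $\lambda_i$ are zero.

The displayed matrix equals $U(I_r+uM)U^\top$. By the Cauchy–Binet formula, the sum of its principal $r\times r$ minors is
$$\det(U^\top U)\det(I_r+uM)=\varphi_{r,0}(Z)\prod_{i=1}^m(1+u\lambda_i).$$
Comparing coefficients of $u^j$ proves the lemma. ∎

## Appendix E: Proof of Lemma 2

Choose $v\in\mathbb R^R$ with $Yv=\mathbf1$. Let the columns of $U$ be a basis of $\ker Y$. For $\Lambda>0$, define $A_0\in\mathbb R^{n\times d}$ using column blocks of widths $1$, $\nu$ and $|R|-\mu$, followed by zero columns:

- The rows $c(i)$, for $i\in R$, form the matrix $(v,\ 0,\ \Lambda U)$.
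- The rows in $C$ form the matrix $(0,\ X,\ 0)$.
- Row $c_0$ is zero.

The blocks fit because $1+\nu+|R|-\mu\le2m\le d$. For $\delta>0$, let $A_\delta$ be $e_{c_0}e_1^\top+\delta A_0$ divided by its Frobenius norm.

Column $c_0$ of $S(W)$ is zero. Hence, ignoring the zero columns, the row space of $S(W)A_\delta$ is that of
$$Z_W=(v,\ WX,\ \Lambda U).$$
Its projector $\Pi$ does not depend on $\delta$. As $\delta\to0$, the matrix $A_\delta\Pi$ tends to $e_{c_0}(\Pi e_1)^\top$, which has rank at most one. By (3) and $k\ge1$,
$$\lim_{\delta\to0}L_{S(W)}(A_\delta)=1-\|\Pi e_1\|_2^2=\|(I_d-\Pi)e_1\|_2^2.\tag{8}$$

Suppose row $G_j$ has norm at most $\eta$. Row $j$ of $YZ_W$ is $(1,G_j,0)$. This vector lies in the row space and is within $\eta$ of $e_1$. Hence (8) is at most $\eta^2$.

Suppose instead that $Gz=\mathbf1$ and $\|z\|_2\le\eta$. Then $Y(v-WXz)=0$, so $v-WXz=Uw$ for some $w$ that does not depend on $\Lambda$. The vector $(1,-z,-w/\Lambda)$ is orthogonal to the row space. Hence (8) is at least
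$$\frac1{1+\eta^2+\|w\|_2^2/\Lambda^2}.$$

Since $\mathcal W$ is finite, one choice of $\Lambda$ makes this at least $1-2\eta^2$ for every $W$ in the second case. Then choose $\delta$ so that the loss is within $\eta^2$ of (8) for every $W\in\mathcal W$. Both claims follow from $3\eta^2\le\eta$. ∎
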